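# Limits of Cost-Driven Linear Quadratic Gaussian Control: The Cost as a Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees of cost-driven representation learning for Linear Quadratic Gaussian (LQG) control can be strengthened. The learner of Tian, Zhang, Tedrake and Sra observes the cost of every step, which is an exact quadratic measurement of the hidden state. Their benchmark, however, is the best policy that ignores past costs. We determine, up to constants, how close a learner can get to the best policy that uses them. First, we construct five-dimensional problems, satisfying all of their assumptions, on which this policy pays an arbitrarily small fraction of the LQG cost. No finite number of episodes lets a learner guarantee any fixed share of this saving. Second, we show that in a stable system, observing the costs saves at most a constant per step, whatever the dimension. The best possible guarantee over horizon $T$ is therefore $\Theta(T)$, and their algorithm attains it. The second result rests on a dimension-free inequality: $k$ adaptive, noiseless quadratic measurements of a standard Gaussian vector explain $\mathcal O(k^2\log 2k)$ of its total variance.

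## 1 Introduction

We consider learning to control a partially observable linear system whose costs are observed. Tian et al. (2022) showed that these scalar costs are enough to supervise a state representation. Their algorithm, CoReL, regresses cumulative costs on the history of observations and inputs, extracts a latent state, and plans in a latent model. With $n$ trajectories, its suboptimality is at most $\mathrm{poly}\cdot c^{\ell}n^{-1/4}+\mathrm{poly}\cdot n^{-1}$ with high probability. Here $\ell$ is the controllability index, $c>1$ is dimension-free, and logarithmic factors are hidden. Tian et al. (2026) treat time-invariant systems. Both works compare against the classical LQG policy, which combines the Kalman filter with linear feedback.

This benchmark uses less information than the learner has. The cost is a function of the *hidden* state, so it says something about that state that the observations do not. Rewards have been used in belief updates (Izadi and Precup, 2005), and recurrent agents often take the previous reward as an input (Kapturowski et al., 2019). This suggests the following question:

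> *How close can cost-driven learning get to the best policy that also observes its past costs?*

Control from quadratic measurements has been studied for known scalar systems (Alspach, 1972; Kjellqvist, 2024). For known systems with bilinear observations, the separation principle fails (Sattar et al., 2025), with a loss that can be linear in the horizon (Maynard-Zhang et al., 2026). Lower bounds for learning linear quadratic control (Tsiamis et al., 2022; Ziemann and Sandberg, 2022; Lee et al., 2026) use the classical benchmarks. Combination locks make finite partially observable models exponentially hard to learn (Krishnamurthy et al., 2016), but their sample complexity remains finite. We know of no earlier learnability result, or dimension-free performance bound, for LQG control with cost feedback.

We answer the question with two lower bounds. Theorem 1 shows that, under all the assumptions of Tian et al. (2022), every learner remains $\Omega(T)$-suboptimal in the worst case, for **every sample size**. Theorem 2 shows that no policy, even with the model known, improves on the LQG policy by more than a **dimension-free** multiple of $T$. Against the stronger benchmark, CoReL is thus minimax optimal up to a constant factor.

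**Challenges and techniques.** Exact costs can reveal parameters through algebraic identities, so a hard instance must prevent the learner from finding such an identity. We hide a useful measurement in the difference of two consecutive costs. It can be read only when the input cancels an unknown coupling almost exactly, and each attempt reveals few digits of that coupling.

For Theorem 2, a real-valued cost can carry infinite mutual information about the state. Counting measurements does not help either: one continuous measurement can locate a vector to any accuracy with high probability (Krieg et al., 2024, Remark 5). Gromov's (2003) waist inequality provides one large fiber of a fixed map, and the dimension-free estimates of Kosov and Zhukova (2026) concern a fixed, nondegenerate polynomial map. We need typical fibers of adaptively chosen, possibly degenerate maps. We restrict the measurements to a random low-dimensional sphere, then bound how much each one can shrink the set of consistent points.

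**Implications.** Feeding costs to the policy can help greatly in low dimension, but the usual system-theoretic assumptions do not make this benefit learnable. When the LQG cost per step is proportional to the state dimension, cost feedback removes a vanishing fraction of it.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_Q^2=x^\top Qx$, and $\mathrm{TV}$ for total variation distance. The symbol $\mathsf C$ denotes an absolute constant that may change between occurrences, and $\mathcal O(\cdot)$ hides only absolute constants. A *quadratic* is a real polynomial of degree at most two. All decision rules are Borel measurable.

## 2 Problem setup

The system and costs are
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad c_t=\|x_t\|_{Q_t}^2+\|u_t\|_{R_t}^2,$$
with $c_T=\|x_T\|_{Q_T}^2$ and $Q_t\succeq0$. The dimensions are $d_x,d_y,d_u$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians with covariances $\Sigma_0,\Sigma_{w_t},\Sigma_{v_t}$. Let $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{s,s}=I$, and let $J(\pi)=\mathbb E^\pi\sum_{t=0}^Tc_t$.

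Let $h_t=(y_{0:t},u_{0:t-1})$, and let $z_t=M_th_t$ be the Kalman estimate of $x_t$. The best policy based on $h_t$ is $\pi^*:u_t=K_tz_t$, where $K_t$ is the linear quadratic regulator gain.

The following are the assumptions of Tian et al. (2022), regrouped.

**Assumption 1 (Stability).** For some $\alpha\ge1$ and $\rho\in(0,1)$, we have $\|\Phi_{t,s}\|\le\alpha\rho^{t-s}$ for all $s\le t$.

**Assumption 2 (Regularity).** For some $\kappa\ge1$, all matrices defining the problem have norm at most $\kappa$, and $R_t,\Sigma_{v_t}\succeq\kappa^{-1}I$.

**Assumption 3 (Controllability, cost observability and conditioning).** There are positive integers $\ell,m$ and constants $\nu,\mu,\beta>0$ such that:

- For $\ell-1\le t<T$, the matrix $[B_t,\Phi_{t+1,t}B_{t-1},\dots,\Phi_{t+1,t-\ell+2}B_{t-\ell+1}]$ has $d_x$ singular values that are at least $\nu$.
- For $t<\ell$, $Q_t\succeq\mu^2I$. For $t\ge\ell$, $\sum_{\tau=t}^{\min(t+m-1,T)}\Phi_{\tau,t}^\top Q_\tau\Phi_{\tau,t}\succeq\mu^2I$.
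- For all $t$, $\|M_t\|\le\kappa$. For $t<\ell$, the positive singular values of $M_t$ are at least $\beta$.

We use Theorem 1 of Tian et al. (2022) only in Corollary 1, and only through the following consequence. Under Assumptions 1–3, CoReL returns $\hat\pi$ with $J(\hat\pi)-J(\pi^*)\le1$ with probability at least $2/3$, once $n$ exceeds a threshold depending only on $T$, the dimensions and the constants.

### 2.1 Cost-feedback policies and learners

A *cost-feedback policy* chooses $u_t$ from $h_t$, the past costs $c_{0:t-1}$, and an independent random seed. Let $\mathcal F_t$ be the $\sigma$-field they generate. The stronger benchmark is
$$J^\circ:=\inf\{J(\pi):\pi\text{ is a cost-feedback policy}\}\le J(\pi^*).$$

A *learner* interacts with the system for $n$ episodes and returns a cost-feedback policy $\hat\pi$. Its training inputs may depend on everything it has observed. We do not limit its computation or, unless stated, the size of its inputs.

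## 3 Methodology: Hiding a measurement in the costs

Fix $W\ge1$ and a horizon $T$ divisible by five. For $\theta,\varepsilon\in[0,1]$, we define a problem $\mathcal P_{\theta,\varepsilon}$ with $d_x=d_y=d_u=5$. Write the state as $x=(\xi,a,b)\in\mathbb R\times\mathbb R^3\times\mathbb R$, and let $\mathbf e$ be the first basis vector of $\mathbb R^3$. Superscripts $\xi,a,b$ denote the corresponding parts of inputs and noises.

Set $B_t=R_t=\Sigma_{v_t}=I$ and $\Sigma_0=C_0=Q_0=I$, and set $C_t=0$ for $t\ge1$. The remaining matrices have period five:

| $t\bmod5$ | State cost $r_t$, for $t\ge1$ | $A_t(\xi,a,b)$ | $\Sigma_{w_t}$ |
|---|---|---|---|
| 0 | $\xi^2+\lVert a\rVert^2+Wb^2$ | $0$ | $I$ |
| 1 | $\xi^2$ | $(\xi,a,b)$ | $0$ |
| 2 | $\lVert a\rVert^2$ | $(\xi,\ a+(\theta\xi+\varepsilon b)\mathbf e,\ b)$ | $0$ |
| 3 | $\lVert a\rVert^2$ | $(\xi,0,b)$ | $0$ |
| 4 | $0$ | $(\xi,a,b)$ | $0$ |

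Observing $c_t$ is equivalent to observing $r_t=c_t-\|u_t\|^2$. An episode consists of $T/5$ *blocks*. Within a block, we label the inputs $u_0,\dots,u_4$, the states $x_1,\dots,x_5$, and the single noise vector $w\sim\mathcal N(0,I_5)$.

**Why is the measurement hidden?** The expensive coordinate $b$ affects the earlier costs only through the displacement $\varepsilon b\,\mathbf e$ between steps 2 and 3. This displacement is masked by $\theta\xi\,\mathbf e$. A controller that knows $\theta$ can read $\xi$ from $r_1$, cancel the mask, and then read $b$ from $r_2$ and $r_3$.

**Proposition 1.** *Every $\mathcal P_{\theta,\varepsilon}$ satisfies Assumptions 1–3 with $\alpha=32$, $\rho=\beta=1/2$, $\kappa=\max(W,5)$, $\ell=\nu=\mu=1$ and $m=5$. For $\varepsilon>0$,*
$$WT/5\le J(\pi^*)\le WT/5+\mathcal O(T),\qquad J^\circ=\mathcal O(W^{1/3}T).$$

*Proof.* The shear at step 2 has norm at most $(\sqrt2+\sqrt6)/2<2$. Hence $\|\Phi_{t,s}\|\le2$, and $\Phi_{t,s}=0$ for $t-s\ge5$. Controllability follows from $B_t=I$. Starting at any $t\ge1$ without input or noise, $a$ is charged before it changes, and $\xi,b$ are charged at the end of the block. This gives cost observability. Finally, $M_0=I/2$, and $z_t=\sum_{s<t}\Phi_{t,s+1}u_s$ for $t\ge1$, so $\|M_t\|\le2\sqrt5$.

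The observations are independent of the process noise, so $\pi^*$ pays at least $W$ per block. Zero input costs $W+\mathcal O(1)$ per block.

To bound $J^\circ$, let $\Lambda=W^{1/6}$ and use
$$u_0=(\Lambda,\Lambda\mathbf e,0),\quad u_1=u_3=0,\quad u_2=(0,-\theta\sqrt{r_1}\,\mathbf e,0),\quad u_4=(0,0,-\hat b),$$
where $\hat b$ is $(\sqrt{r_3}-\sqrt{r_2})/\varepsilon$ clipped to $[-\Lambda,\Lambda]$. If $\|w\|\le\Lambda/4$, then $\sqrt{r_1}=\xi_2$, so $a_3=a_2+\varepsilon w^b\mathbf e$ and
$$\frac{\sqrt{r_3}-\sqrt{r_2}}{\varepsilon}=w^b\int_0^1\frac{\langle\mathbf e,\ a_2+s\varepsilon w^b\mathbf e\rangle}{\|a_2+s\varepsilon w^b\mathbf e\|}\,ds.$$
The vector in the integrand has first coordinate at least $\Lambda/2$, and its other coordinates have norm at most $\|w\|$. The integrand therefore lies in $[1-2\|w\|^2/\Lambda^2,1]$. No clipping occurs, and $|w^b-\hat b|\le2\|w\|^3/\Lambda^2$.

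If $\|w\|>\Lambda/4$, then $|w^b-\hat b|\le5\|w\|\le80\|w\|^3/\Lambda^2$. Combining the cases, $W\,\mathbb Eb_5^2=\mathcal O(W\Lambda^{-4})=\mathcal O(\Lambda^2)$. All other costs in the block also have expectation $\mathcal O(\Lambda^2)$. ∎

## 4 Theoretical guarantees and proofs

The first theorem says that the saving in Proposition 1 cannot be learned.

**Theorem 1.** *Fix $W\ge1$, $T$ divisible by five, $n\ge1$ and $\eta\in(0,1)$. For every learner using $n$ episodes and every sufficiently small $\varepsilon>0$, there is $\theta\in[0,1]$ such that on $\mathcal P_{\theta,\varepsilon}$, with probability at least $1-\eta$,*
$$J(\hat\pi)\ge(1-\eta)\,WT/5,\qquad\text{whereas}\qquad J^\circ=\mathcal O(W^{1/3}T).$$
*For $U\ge1$, the following thresholds hold uniformly over learners.*

*(a) If all inputs of the learner and of $\hat\pi$ have norm at most $U$, it suffices that $\log(1/\varepsilon)\ge\mathsf C\,nT\log(nTU/\eta)$.*

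*(b) If the training inputs are i.i.d. $\mathcal N(0,I)$ and the inputs of $\hat\pi$ have norm at most $U$, it suffices that $\varepsilon\le\min(n^{-5},\varepsilon_0)$, where $\varepsilon_0>0$ depends only on $T,U,\eta$.*

The constants in Assumptions 1–3 do not depend on $\varepsilon$. The minimax sample complexity of competing with $J^\circ$ is therefore infinite, already for $T=5$. By (b), white-noise exploration, which CoReL uses, needs a number of episodes exponential in $\log(1/\varepsilon)$.

The second theorem bounds what any policy can gain from its costs. Comparison with a controller that sees the full state gives a bound of order $T\min(d_x,d_u)$. We remove the dimension.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $\Gamma$, polynomial in $\alpha,\kappa,(1-\rho)^{-1}$ and independent of $T,d_x,d_y,d_u$, such that every cost-feedback policy $\pi$ satisfies*
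$$\mathbb E\big\|\mathbb E[x_t-z_t\mid\mathcal F_t]\big\|^2\le\Gamma\quad\text{for all }t,\qquad\qquad J(\pi)\ge J(\pi^*)-\Gamma T.$$

The first inequality concerns the representation: the Kalman estimate stays within a dimension-free mean-square distance of the posterior mean given everything observed.

**Corollary 1.** *Fix the constants of Proposition 1 with $W$ a sufficiently large absolute constant. Let $d_x=d_y=d_u\ge5$, and let $T$ be divisible by five. Let $\mathcal R_n$ be the infimum of those $r$ for which some learner using $n$ episodes achieves $J(\hat\pi)-J^\circ\le r$, with probability at least $2/3$, on every problem satisfying Assumptions 1–3. Then $\mathcal R_n\ge T$ for every $n$. For all large $n$, CoReL gives $\mathcal R_n\le(\Gamma+1)T$.*

Sections 4.1 and 4.2 prepare the proof of Theorem 1, and Sections 4.3 and 4.4 prepare that of Theorem 2.

### 4.1 Bound for two consecutive costs

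For $p,\Delta\in\mathbb R^3$ and $X\sim\mathcal N(p,I_3)$, let $\mathcal L_{p,\Delta}$ be the law of $(\|X\|^2,\ \|X+\Delta\|^2-\|X\|^2)$.

**Lemma 1.** *Let $\Delta\ne0$. Then $\mathcal L_{p,\Delta}$ has a density bounded by $1/\|\Delta\|$. For every $\Delta'$, with $V=1+\|p\|+\|\Delta\|$,*
$$\mathrm{TV}(\mathcal L_{p,\Delta},\mathcal L_{p,\Delta'})=\mathcal O\big(V^2\|\Delta-\Delta'\|/\|\Delta\|\big).$$

*Proof.* Let $s=\langle X,\Delta\rangle/\|\Delta\|$ and $r=\|X\|^2-s^2$. These are independent, and $s$ is Gaussian with variance one. The variable $r$ is noncentral $\chi^2_2$, so its law is a mixture of the laws $\chi^2_{2+2i}$, $i\ge0$. Each of these has a unimodal density bounded by $1/2$. Thus $r$ has density at most $1/2$, and shifting it by $h$ changes its law by at most $|h|/2$ in total variation. The law $\mathcal L_{p,\Delta}$ is the image of $(s,r)$ under
$$(s,r)\mapsto(s^2+r,\ 2\|\Delta\|s+\|\Delta\|^2).\tag{4.1}$$
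This map is injective with absolute Jacobian $2\|\Delta\|$, which proves the density bound.

Let $\delta=\|\Delta-\Delta'\|/\|\Delta\|$. We may assume $\delta\le1/2$. There is a rotation $O$ with $\|O-I\|\le2\delta$ and $O\Delta'=(1+\tau)\Delta$, where $|\tau|\le\delta$. Then $\mathcal L_{p,\Delta'}=\mathcal L_{Op,(1+\tau)\Delta}$, and replacing $Op$ by $p$ costs $\mathcal O(\delta V)$ in total variation.

Next, $\mathcal L_{p,(1+\tau)\Delta}$ is the image under (4.1) of
$$\tilde s=(1+\tau)s+(\tau+\tau^2/2)\|\Delta\|,\qquad\tilde r=r+s^2-\tilde s^2.$$
The distance from the law of $(\tilde s,\tilde r)$ to that of $(\tilde s,r)$ is at most $\frac12\mathbb E|s^2-\tilde s^2|=\mathcal O(\delta V^2)$. The distance from the latter to the law of $(s,r)$ is a distance between two univariate Gaussians, and is $\mathcal O(\delta V)$. ∎

### 4.2 Indistinguishability bound

Draw $\theta$ at random, run the learner on $\mathcal P_{\theta,\varepsilon}$, and then run $\hat\pi$ for one test episode. This takes $N=(n+1)T/5$ blocks. Let the *seed* consist of all internal randomness, initial states and observation noises. For block $i$, record
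$$\zeta_i=(w^\xi,w^b),\qquad Z_i=(r_2,\ r_3-r_2).$$
Since $a_5=u_3^a+u_4^a$, all inputs and observed costs are functions of the seed and these records. These functions do not depend on $(\theta,\varepsilon)$. Let $\mathbb P_\varepsilon$ be the joint law of $\theta$, the seed and the records.

**Lemma 2.** *Let $n\ge0$, and let $\theta$ have a density on $[0,1]$ bounded by $H$. For every $U\ge1$ and $\varepsilon\in(0,1]$,*
$$\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0)\le\mathbb P_0(\text{some input has norm}>U)+\frac{5N}{U^2}+H\Big(\mathsf CU^3\log\frac{2U}{\varepsilon}\Big)^N\varepsilon^{1/4}.$$

*Proof.* In block $i$, the inputs $u_0,u_1$ are determined by the seed and earlier records. The input $u_2$ depends in addition on $w^\xi$. Given these quantities, $\zeta_i$ and $\theta$, we have
$$Z_i\sim\mathcal L_{p,\ \Delta+\varepsilon b_2\mathbf e},\qquad p=u_0^a+u_1^a,\qquad\Delta=u_2^a+\theta\xi_2\mathbf e.\tag{4.2}$$
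Put $\delta=\sqrt\varepsilon$ and define the events
$$E_i=\{\|u_0\|,\|u_1\|,\|u_2\|,\|\zeta_i\|\le U,\ \|\Delta\|\ge\delta\},$$
$$F_i=\{r_2\le9U^2,\ |r_3-r_2|\le10U\|\Delta\|\}.$$
The event $E_i$ is determined before $Z_i$ is drawn. On it, $\|p\|\le2U$, $|b_2|\le3U$ and $\|\Delta\|\le4U$. Coupling the two experiments block by block and applying Lemma 1 gives
$$\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0)\le\mathbb P_0\Big(\bigcup_iE_i^c\Big)+\mathcal O(NU^3\varepsilon/\delta).\tag{4.3}$$

We now work under $\mathbb P_0$. By Markov's inequality, all $N$ process noise vectors have norm at most $U$, except with probability $5N/U^2$. If these noises and all inputs have norm at most $U$, then $\|a_2\|\le3U$ and $\|\Delta\|\le4U$ in every block, so every $F_i$ holds. It remains to bound the probabilities of
$$G_i=\bigcap_{j<i}(E_j\cap F_j)\ \cap\ \{\|\Delta\|<\delta\text{ in block }i\}.$$

By Lemma 1, on $E_j\cap F_j$ the conditional density of $Z_j$ is at most
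$$f(z,z')=\min\Big(\frac1\delta,\frac{10U}{|z'|}\Big)\,\mathbf 1\{0\le z\le9U^2,\ |z'|\le40U^2\}.$$
This is a likelihood envelope in the sense of Shtarkov (1987). It does not depend on $\theta$, and its integral is $K=180U^3(1+\log(4U/\delta))$.

In the integral for $\mathbb P_0(G_i)$, replace the densities of $Z_1,\dots,Z_{i-1}$ by $f$. With the seed and earlier records fixed, integrate first over $\theta$ and the variable $w^\xi$ of block $i$. The variable $\xi_2$ is Gaussian with variance one, so $|\xi_2|\le\sqrt\delta$ with probability at most $\sqrt\delta$. Otherwise, by (4.2), the condition $\|\Delta\|<\delta$ confines $\theta$ to an interval of length at most $2\sqrt\delta$. Since $H\ge1$,
$$\mathbb P_0(G_i)\le3H\sqrt\delta\,K^{i-1}.$$
Summing over $i$ and substituting into (4.3) proves the lemma. ∎

### 4.3 Bound on near-critical values

Notation in this subsection and the next is independent of the control problem. We use Sard's theorem, the area and coarea formulas (Federer, 1969, §3.2), and Bézout's inequality (Heintz, 1983). The last says that the complex zero set of $j$ polynomials of degree at most $e\ge1$ has at most $e^j$ irreducible components, and hence at most $e^j$ isolated points.

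Let $q_1,\dots,q_j$ be quadratics on $\mathbb R^D$, with $j<D$ and $q_1(x)=\|x\|^2-1$. Their *regular zero set* $V$ consists of the common zeros at which their gradients are linearly independent. It is an analytic manifold of dimension $D-j$. For another quadratic $q$, the norm of its gradient along $V$ is
$$\sigma(x)=\min_{\lambda\in\mathbb R^j}\Big\|\nabla q(x)-\sum_i\lambda_i\nabla q_i(x)\Big\|.$$
Let $\underline\sigma(t)=\inf\{\sigma(x):x\in V,\ q(x)=t,\ \sigma(x)>0\}$, with $\inf\emptyset=\infty$.

**Lemma 3.** $\displaystyle\int_{\mathbb R}\frac{dt}{\underline\sigma(t)}\le(5D)^{2j+2}$.

The proof follows the curve on which the gradient is smallest in each level set, as in D'Acunto and Kurdyka (2006). To keep $D$ out of the exponent, we eliminate $x$ in favor of Lagrange multipliers, as Grigoriev and Pasechnik (2005) do for systems of few quadratics.

*Proof.* **A perturbed problem.** For $\tau>0$ and $(e,f,h)\in\mathbb R^j\times\mathbb R^D\times\mathbb R^j$ with $|e_1|\le1$, define
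$$F(x,\lambda)=\Big\|\nabla q(x)-\sum_i\lambda_i\nabla q_i(x)\Big\|^2+\tau\big(1+\|x-f\|^2+\|\lambda-h\|^2\big).$$
Let $\phi(t)$ be the minimum of $F$ subject to $q(x)=t$ and $q_i(x)=e_i$ for all $i$, with $\phi(t)=\infty$ if these constraints are infeasible. A finite minimum is attained, because $\|x\|^2\le2$ and $F$ is coercive in $\lambda$. Both $\phi$ and $\underline\sigma$ are semialgebraic, hence measurable.

Consider the Lagrange equations in $(x,\lambda,\mu)\in\mathbb R^D\times\mathbb R^j\times\mathbb R^{j+1}$:
$$q_i(x)=e_i\ \ (i\le j),\qquad\nabla_\lambda F=0,\qquad\nabla_xF=\mu_0\nabla q+\sum_{i\ge1}\mu_i\nabla q_i.\tag{4.4}$$
Solving for $(e,f,h)$ puts them in the form $\Omega(x,\lambda,\mu)=(e,f,h)$, for a polynomial map $\Omega:\mathbb R^{D+2j+1}\to\mathbb R^{D+2j}$.

The last equation in (4.4) is linear in $x$. It reads $G(\lambda,\mu)x=r(\lambda,\mu)$, where the entries of $G$ and $r$ have degree at most two. The matrix $G$ does not depend on $(e,f,h)$, and $G(\lambda,0)\succeq2\tau I$. Hence $\mathcal Z=\{(x,\lambda,\mu):\det G=0\}$ has Lebesgue measure zero.

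Almost every $(e,f,h)$ has the following properties.

1. It is a regular value of $\Omega$, by Sard's theorem.
2. The set $\mathcal Z\cap\Omega^{-1}(e,f,h)$ has length zero, by the coarea formula.
3. For almost every $t$, the point $(e,t)$ is a regular value of $(q_1,\dots,q_j,q)$, by the theorems of Sard and Fubini.

Fix such a choice. By property 1, $\mathcal C=\Omega^{-1}(e,f,h)\setminus\mathcal Z$ is a smooth curve, possibly empty or disconnected. By property 3, minimizers satisfy (4.4) for almost every feasible $t$. By property 2, the values of $q$ on solutions in $\mathcal Z$ form a null set. So for almost every feasible $t$, some point of $\mathcal C$ has $q=t$ and $F=\phi(t)$.

The $q_i$ are constant along $\mathcal C$, so $|dq|\le\sqrt F\,\|dx\|$ there. The area formula gives
$$\int\frac{dt}{\sqrt{\phi(t)}}\le\int_{\mathcal C}\frac{|dq|}{\sqrt F}\le\sum_{l=1}^D\int_{\mathcal C}|dx_l|=\sum_{l=1}^D\int_{-\sqrt2}^{\sqrt2}\#\big(\mathcal C\cap\{x_l=s\}\big)\,ds.\tag{4.5}$$

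**Counting.** For almost every $s$, the points of $\mathcal C\cap\{x_l=s\}$ are nondegenerate solutions of the square system formed by (4.4) and $x_l=s$. They are therefore isolated among its complex solutions.

Where $\det G\ne0$, Cramer's rule writes $x$ as a rational function of $(\lambda,\mu)$, with numerators and denominator of degree at most $2D$. Substitute it into the other $2j+1$ equations and multiply by $(\det G)^2$. Those equations have degree at most two in $x$ and at most one in $\lambda$, so the new equations have degree at most $4D+1$. Our points correspond to distinct isolated solutions of the new system. There are at most $(4D+1)^{2j+1}$ of them, so (4.5) is at most $(5D)^{2j+2}$.

**Removing the perturbation.** Let $(\tau,e,f,h)\to0$ along a sequence of admissible choices. Suppose $x\in V$, $q(x)=t$ and $\sigma(x)>0$. Then $(q_1,\dots,q_j,q)$ is a submersion at $x$, so the perturbed problems have feasible points converging to $x$. Using the $\lambda$ that attains $\sigma(x)$ gives $\limsup\phi(t)\le\sigma(x)^2$. Hence $\liminf\phi(t)^{-1/2}\ge1/\underline\sigma(t)$, and Fatou's lemma completes the proof. ∎

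### 4.4 Adaptive quadratic measurement bound

We call $o_1,\dots,o_k$ *adaptive quadratic measurements* of $g$ if each $o_i$ is the value at $g$ of a quadratic whose coefficients are Borel functions of $o_{1:i-1}$.

**Theorem 3.** *For all $d,k\ge1$ and all adaptive quadratic measurements $o_{1:k}$ of $g\sim\mathcal N(0,I_d)$,*
$$\mathbb E\big\|\mathbb E[g\mid o_{1:k}]\big\|^2\le\mathsf C\,k^2\log(2k).$$

Adaptivity gives these measurements considerable power. After $o_1=g_2-g_1^2$ is observed, the affine function $g_2-o_1$ equals $g_1^2$. Repeating this step gives access to polynomials of degree $2^k$. A bound exponential in $k$ would not suffice for Theorem 2.

We first prove a dimension-dependent bound on the sphere.

**Lemma 4.** *Let $D\ge2$, let $x$ be uniform on the unit sphere of $\mathbb R^D$, and let $\hat x$ be a unit vector computed from $k\ge1$ adaptive quadratic measurements of $x$. Then*
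$$\mathbb P\big(\langle x,\hat x\rangle\ge2^{-1/2}\big)\le(5D)^{9k^2}2^{-D/2}.$$

*Proof.* The claim is trivial if $D<k+2$, so assume otherwise. Let $V_0$ be the sphere, let $S_0\subset V_0$ be the event in question, and put $M=(5D)^{2k+2}$. We construct Borel sets $S_i\subset S_0\cap V_i$ such that:

- $V_i$ is the regular zero set of at most $i+1$ quadratics, the first being $\|x\|^2-1$;
- the first $i$ measurements are constant on $S_i$;
- $|S_i|\ge(4M)^{-i}|S_0|$, where $|S_i|$ is volume in the manifold $V_i$.

Suppose $S_i$ has been constructed for some $i<k$, with $V_i$ defined by $j\le k$ equations. The next measurement uses the same quadratic $q$ throughout $S_i$. Define $\sigma$ as in Section 4.3.

*Case 1: at least half the volume of $S_i$ has $\sigma>0$.* The coarea formula gives
$$\frac{|S_i|}2\le\int\frac{\mathrm{vol}_{D-j-1}\big(S_i\cap\{q=t,\ \sigma>0\}\big)}{\underline\sigma(t)}\,dt.$$
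By Lemma 3, one of these slices has volume at least $|S_i|/(4M)$. Take it as $S_{i+1}$, and add the equation $q-t=0$.

*Case 2: at least half the volume has $\sigma=0$.* The function $\sigma^2$ is analytic on $V_i$. Up to a null set, its zero set is a union of connected components on which $q$ is constant. Near a point of such a component, the complex zero set of the $j$ equations is the complexification of $V_i$. Thus $q$ is constant on the irreducible complex component through that point. By Bézout's inequality, at most $2^j$ such constants occur. One of them is taken on a subset of $S_i$ of volume at least $|S_i|/2^{j+1}\ge|S_i|/(4M)$. Take this subset as $S_{i+1}$, and put $V_{i+1}=V_i$.

The estimate $\hat x$ is constant on $S_k$, so $S_k$ lies in the ball with center $\hat x/\sqrt2$ and radius $1/\sqrt2$. Let $j\le k+1$ be the number of equations defining $V_k$, and consider the $\binom Dj$ coordinate projections of $V_k$ to $\mathbb R^{D-j}$. By the Cauchy–Binet formula, their absolute Jacobians sum to at least one. Each fiber contains at most $2^j$ points with nonzero Jacobian, since these are nondegenerate solutions of $j$ quadratic equations in $j$ unknowns.

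Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$. The area formula and the inequality $\omega_{m-1}\le m\,\omega_m$ give
$$|S_k|\le\binom Dj2^j\,\omega_{D-j}\,2^{-(D-j)/2}\le(3D^2)^{k+1}\omega_D\,2^{-D/2}.$$
The sphere has volume $D\omega_D$. The probability of $S_0$ is therefore at most
$$(4M)^k(3D^2)^{k+1}2^{-D/2}\le(5D)^{2k^2+5k+2}\,2^{-D/2}\le(5D)^{9k^2}2^{-D/2}.\qquad∎$$

*Proof of Theorem 3.* Let $\hat g=\mathbb E[g\mid o_{1:k}]$ and $\psi=\hat g/\|\hat g\|$. Here and below, a normalized zero vector is replaced by a fixed unit vector. Since $\|\hat g\|=\mathbb E[\langle g,\psi\rangle\mid o_{1:k}]$, Jensen's inequality gives $\mathbb E\|\hat g\|^2\le\mathbb E\langle g,\psi\rangle_+^2$.

Fix any integer $D\ge2$. Realize $g$ as $\Xi x$, where $\Xi$ is a $d\times D$ standard Gaussian matrix and $x$ is independent and uniform on the unit sphere. Given $\Xi$, the $o_i$ are adaptive quadratic measurements of $x$. Lemma 4 therefore applies to $\hat x=\Xi^\top\psi/\|\Xi^\top\psi\|$. Moreover,
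$$\Xi^\top\psi=\langle g,\psi\rangle\,x+(I-xx^\top)\Xi^\top\psi.$$

Given $x$, the matrix $\Xi(I-xx^\top)$ is independent of $g$, while $\psi$ is a function of $g$. The squared norm of the last term is thus $\chi^2_{D-1}$ and independent of $g$. It is at most $2D$ with probability at least $1/2$. If also $\langle g,\psi\rangle\ge\sqrt{2D}$, then $\langle x,\hat x\rangle\ge2^{-1/2}$. Hence
$$\mathbb P\big(\langle g,\psi\rangle_+^2\ge2D\big)\le2\,(5D)^{9k^2}2^{-D/2}.$$
The right side is at most $2^{1-D/4}$ once $D\ge\mathsf Ck^2\log(2k)$. Summing the tail probabilities proves the theorem. ∎

### 4.5 Proof of Theorem 1

**From total variation to cost.** Let $\theta$ be uniform on $[0,1]$. Let $G$ be the event that $\hat\pi$, evaluated on $\mathcal P_{\theta,\varepsilon}$, has $J(\hat\pi)<(1-\eta)WT/5$. For fixed $\varepsilon$, this event is determined by $\theta$ and the training data and randomness. Let $Y$ be the average of $\min(b_5^2,6/\eta)$ over the blocks of the test episode. By the definition of $G$,
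$$\mathbb E_\varepsilon\big[(Y-1+\eta/2)\mathbf 1_G\big]\le-\tfrac\eta2\,\mathbb P_\varepsilon(G).$$

Under $\mathbb P_0$, the variable $w^b$ of a test block is independent of $G$ and that block's five inputs, taken jointly. For every fixed $s$, $|w^b+s|$ stochastically dominates $|w^b|$. Also,
$$\mathbb E\min\big((w^b)^2,6/\eta\big)\ge1-\tfrac\eta6\,\mathbb E(w^b)^4=1-\eta/2.$$
Therefore $\mathbb E_0[(Y-1+\eta/2)\mathbf 1_G]\ge0$. The integrand takes values in an interval of length $6/\eta$, so
$$\mathbb P_\varepsilon(G)\le12\,\eta^{-2}\,\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0).$$
It suffices to show that $\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0)\le\eta^3/12$, since averaging then provides the required $\theta$.

**Arbitrary learners.** The law $\mathbb P_0$ does not depend on $\varepsilon$. Choose $U$ so that the first two terms in Lemma 2, with $H=1$, sum to at most $\eta^3/24$. The third term tends to zero with $\varepsilon$.

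**Part (a).** Apply Lemma 2 with $U'=\max(U,\sqrt{120N/\eta^3})$. The first term vanishes, and the second is at most $\eta^3/24$. The third is at most $\eta^3/24$ when
$$\tfrac14\log(1/\varepsilon)\ge N\log\big(\mathsf CU'^3\log(2U'/\varepsilon)\big)+\log(24/\eta^3).$$
Since $N\le nT$, the condition in (a) implies this inequality.

**Part (b).** Let $H=\lceil\varepsilon^{-2/9}\rceil$ and $\bar\theta=\lfloor H\theta\rfloor/H$. For $\varepsilon'\in\{0,\varepsilon\}$, let $\tilde{\mathbb P}_{\varepsilon'}$ be the law obtained by training on $\mathcal P_{\bar\theta,0}$ and testing on $\mathcal P_{\theta,\varepsilon'}$.

In a training block, the displacement $\bar\Delta=u_2^a+\bar\theta\xi_2\mathbf e$ has a density bounded by one on $\mathbb R^3$, so $\mathbb E\|\bar\Delta\|^{-2}=\mathcal O(1)$. It differs from the displacement under $(\theta,\varepsilon')$ by at most $|\xi_2|/H+\varepsilon|b_2|$. Lemma 1 and the Cauchy–Schwarz inequality give
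$$\mathrm{TV}(\mathbb P_{\varepsilon'},\tilde{\mathbb P}_{\varepsilon'})=\mathcal O\big(nT(H^{-1}+\varepsilon)\big)=\mathcal O(T\varepsilon^{1/45}),$$
where we used $n\le\varepsilon^{-1/5}$.

In the modified experiments, $\theta$ has density at most $H$ given $\bar\theta$ and the training data. Applying Lemma 2 to the test episode alone gives, for any $U'\ge U$,
$$\mathrm{TV}(\tilde{\mathbb P}_\varepsilon,\tilde{\mathbb P}_0)\le T/U'^2+2\big(\mathsf CU'^3\log(2U'/\varepsilon)\big)^{T/5}\varepsilon^{1/36}.$$
Choose $U'$ with $T/U'^2\le\eta^3/24$. All other terms tend to zero with $\varepsilon$, at rates depending only on $T,U,\eta$. ∎

### 4.6 Proofs of Theorem 2 and Corollary 1

**Decomposition of the Kalman error.** Condition on the policy's seed. Let $\bar x_t,\bar y_t$ be the state and observation under zero input with the same noises. Then $x_t=\bar x_t+p_t$ and $y_t=\bar y_t+C_tp_t$, where $p_t=\sum_{s<t}\Phi_{t,s+1}B_su_s$. By induction, $\mathcal F_t$ is generated by $\bar y_{0:t}$ and $c_{0:t-1}$. By linearity of the filter,
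$$\tilde x_t:=x_t-z_t=\bar x_t-\mathbb E[\bar x_t\mid\bar y_{0:t}],$$
which does not depend on the policy.

Fix $t$. For $-1\le s\le t$, let $\mathcal G_s$ be generated by $\bar y_{0:t}$ and $\bar x_{0:s}$. Then
$$\tilde x_t=\sum_{s=0}^tY_s,\qquad Y_s=\mathbb E[\bar x_t\mid\mathcal G_s]-\mathbb E[\bar x_t\mid\mathcal G_{s-1}].$$
By the Markov property, $\mathbb E[\bar x_t\mid\mathcal G_s]$ is the output of the Kalman filter started from the known state $\bar x_s$. It equals $\Psi_{t,s}\bar x_s$ plus a linear function of $\bar y_{s+1:t}$, where $\Psi_{t,s}$ is that filter's transition matrix. Hence
$$Y_s=\Psi_{t,s}\big(\bar x_s-\mathbb E[\bar x_s\mid\mathcal G_{s-1}]\big).$$
The vector in parentheses has covariance at most $\Sigma_{w_{s-1}}$, or $\Sigma_0$ if $s=0$. Put $\chi=\alpha/(1-\rho)$ and $\gamma=4\kappa^4\chi^4$. Lemma 5 in the appendix gives
$$\|\mathrm{Cov}(Y_s)\|\le\kappa\gamma(1-1/\gamma)^{t-s}.$$

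**What the costs reveal.** Write $\bar x_{s:t}$ as its conditional mean given $\mathcal G_{s-1}$, plus a linear function of a standard Gaussian vector $g$ independent of $\mathcal G_{s-1}$. Then $Y_s$ is a linear function of $g$, with operator norm $\|\mathrm{Cov}(Y_s)\|^{1/2}$.

Given $\mathcal G_{s-1}$, the costs $c_{0:s-1}$ are known. The remaining costs
$$c_\tau=\|\bar x_\tau+p_\tau\|_{Q_\tau}^2+\|u_\tau\|_{R_\tau}^2,\qquad s\le\tau<t,$$
are $t-s$ adaptive quadratic measurements of $g$. Together with $\mathcal G_{s-1}$, they generate a $\sigma$-field containing $\mathcal F_t$. In particular, $\mathbb E[Y_t\mid\mathcal F_t]=0$.

Let $\delta_t=\mathbb E[\tilde x_t\mid\mathcal F_t]$. Theorem 3, Jensen's inequality and the triangle inequality in $L^2$ yield
$$\big(\mathbb E\|\delta_t\|^2\big)^{1/2}\le\mathsf C\sqrt{\kappa\gamma}\,\sum_{k\ge1}(1-1/\gamma)^{k/2}\,k\sqrt{\log(2k)}=\mathcal O(\sqrt\kappa\,\gamma^3).\tag{4.6}$$

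**From estimation to control.** We may assume $J(\pi)<\infty$, so the inputs are square integrable. Let $P_t$ be the regulator's value matrices, and put $H_t=R_t+B_t^\top P_{t+1}B_t$ and $\Theta_t=K_t^\top H_tK_t$. Since $w_t$ is independent of $(x_t,u_t)$, completing squares gives
$$J(\pi)=\mathrm{tr}(P_0\Sigma_0)+\sum_{t<T}\mathrm{tr}(P_{t+1}\Sigma_{w_t})+\sum_{t<T}\mathbb E\|u_t-K_tx_t\|_{H_t}^2.$$
Both $u_t$ and $z_t$ are $\mathcal F_t$-measurable, so
$$\mathbb E\|u_t-K_tx_t\|_{H_t}^2\ge\mathbb E\|\tilde x_t-\delta_t\|_{\Theta_t}^2=\mathbb E\|\tilde x_t\|_{\Theta_t}^2-\mathbb E\|\delta_t\|_{\Theta_t}^2.$$
Under $\pi^*$, the left side equals $\mathbb E\|\tilde x_t\|_{\Theta_t}^2$. It follows that
$$J(\pi)\ge J(\pi^*)-\sum_{t<T}\|\Theta_t\|\,\mathbb E\|\delta_t\|^2.$$
Finally, $\Theta_t\preceq A_t^\top P_{t+1}A_t$, and comparison with zero input gives $\|P_t\|\le\kappa\chi^2$. By (4.6), both claims hold with $\Gamma=\mathsf C\alpha^2\kappa^2\chi^2\gamma^6$. ∎

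*Proof of Corollary 1.* Extend $\mathcal P_{\theta,\varepsilon}$ to the required dimension using coordinates with $A=C=\Sigma_w=\Sigma_0=0$ and $B=Q=R=\Sigma_v=I$. This preserves the assumptions. The new coordinates add a known, nonnegative cost that vanishes under zero input. Theorem 1 with $\eta=1/2$ gives, with probability at least $1/2$, a gap of at least $WT/10-\mathcal O(W^{1/3}T)$. This exceeds $T$ for large $W$. The upper bound follows from Theorem 2 and the guarantee for CoReL stated in Section 2. ∎

## 5 Concluding remarks

We asked whether cost-driven learning can compete with policies that use all the information available to the learner. Under the assumptions that make the classical LQG policy learnable, the best uniform guarantee against these policies is $\Theta(T)$, independently of the dimension and however many episodes are available. The Kalman representation already achieves this order.

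Two questions remain open. The hard family uses exact costs, a very weak coupling, and steps without process noise, all of which the model of Tian et al. (2022) permits. We have not determined whether $J^\circ$ becomes learnable when the process noise is uniformly nondegenerate. We also do not know whether the bound in Theorem 3 can be lowered to $\mathcal O(k)$, the order attained by linear measurements. Such an improvement would reduce the constant $\Gamma$, which we have not optimized.

## References

- D. Alspach (1972). Dual control based on approximate a posteriori density functions. *IEEE Transactions on Automatic Control* 17(5).
- D. D'Acunto and K. Kurdyka (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society* 38.
- R. Datko (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM Journal on Mathematical Analysis* 3.
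- H. Federer (1969). *Geometric Measure Theory*. Springer.
- D. Grigoriev and D. Pasechnik (2005). Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity* 14.
- M. Gromov (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13.
- J. Heintz (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* 24.
- M. Izadi and D. Precup (2005). Using rewards for belief state updates in partially observable Markov decision processes. *ECML*.
- S. Kapturowski, G. Ostrovski, J. Quan, R. Munos and W. Dabney (2019). Recurrent experience replay in distributed reinforcement learning. *ICLR*.
- O. Kjellqvist (2024). Minimax dual control with finite-dimensional information state. *L4DC*.
- E. Kosov and A. Zhukova (2026). Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.
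- D. Krieg, E. Novak and M. Ullrich (2024). How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
- A. Krishnamurthy, A. Agarwal and J. Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- B. Lee, A. Tsiamis, N. Matni, M. Morari and J. Lygeros (2026). The fragility of learning LQG controllers. arXiv:2604.24442.
- L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean and M. Fazel (2026). Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412.
- Y. Sattar, S. Choi, Y. Jedra, M. Fazel and S. Dean (2025). Sub-optimality of the separation principle for quadratic control from bilinear observations. arXiv:2504.11555.
- Y. Shtarkov (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.
- Y. Tian, K. Zhang, R. Tedrake and S. Sra (2022). Cost-driven representation learning for linear quadratic Gaussian control: Part I. arXiv:2212.14511.
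- Y. Tian, K. Zhang, R. Tedrake and S. Sra (2026). Cost-driven representation learning for linear quadratic Gaussian control: Part II. arXiv:2603.07437.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. Pappas (2022). Learning to control linear systems can be hard. arXiv:2205.14035.
- I. Ziemann and H. Sandberg (2022). Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

## Appendix

Exponential stability of the Kalman filter is classical. We include a proof, using the argument of Datko (1972), to show that the constants are dimension-free.

**Lemma 5.** *Under Assumptions 1 and 2, start the Kalman filter at time $s$ with zero error. Let $L_\tau$ be its gains, and put $F_\tau=(I-L_\tau C_\tau)A_{\tau-1}$ and $\Psi_{t,s}=F_t\cdots F_{s+1}$. With $\chi=\alpha/(1-\rho)$ and $\gamma=4\kappa^4\chi^4$,*
$$\|\Psi_{t,s}\|^2\le\gamma(1-1/\gamma)^{t-s}.$$

*Proof.* The filter's error covariances satisfy
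$$F_\tau S_{\tau-1}F_\tau^\top+\kappa^{-1}L_\tau L_\tau^\top\preceq S_\tau\preceq\mathrm{Cov}(\bar x_\tau)\preceq\kappa\chi^2I.$$
Given a vector $\phi_t$, define $\phi_{\tau-1}=F_\tau^\top\phi_\tau$. For $s\le j\le t$, telescoping $\phi_\tau^\top S_\tau\phi_\tau$ gives
$$\sum_{\tau=s+1}^j\|L_\tau^\top\phi_\tau\|^2\le\kappa^2\chi^2\|\phi_j\|^2.$$
For $s\le i\le j$, unrolling the recursion gives
$$\phi_i=\Phi_{j,i}^\top\phi_j-\sum_{\tau=i+1}^j\Phi_{\tau,i}^\top C_\tau^\top L_\tau^\top\phi_\tau.$$
By Assumption 1 and Young's convolution inequality,
$$E_j:=\sum_{i=s}^j\|\phi_i\|^2\le(\chi+\kappa^2\chi^2)^2\|\phi_j\|^2\le\gamma\|\phi_j\|^2.$$
Thus $E_{j-1}=E_j-\|\phi_j\|^2\le(1-1/\gamma)E_j$ for $j>s$, and
$$\|\Psi_{t,s}^\top\phi_t\|^2=E_s\le\gamma(1-1/\gamma)^{t-s}\|\phi_t\|^2.\qquad∎$$
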